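\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}^c(\Omega)}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pers}{\mathrm{Pers}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\PFG}{\mathrm{PFG}}
\newcommand{\OT}{\mathrm{OT}}
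\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\defeq}{\vcentcolon=}
\renewcommand{\epsilon}{\varepsilon}

\title{A Poisson regularization of Optimal Transport with Boundary\\ on a half-space and its triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic regularization makes Optimal Transport (OT) tractable but damages its metric structure: the regularized cost does not vanish on the diagonal, and the square root of its debiased version violates the triangle inequality.
We study this problem for OT with Boundary on a half-space, which contains the Wasserstein distance between persistence diagrams and Optimal Partial Transport.
Using a Poisson noise in the direction normal to the boundary, we build a homogeneous and jointly convex regularized cost $\PFG_\epsilon$ that satisfies
\[
\frac{\PFG_{\epsilon_1+\epsilon_2}(\alpha,\gamma)}{\epsilon_1+\epsilon_2}\le\frac{\PFG_{\epsilon_1}(\alpha,\beta)}{\epsilon_1}+\frac{\PFG_{\epsilon_2}(\beta,\gamma)}{\epsilon_2}
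\]
for all measures of finite total persistence, possibly of infinite mass.
This is the triangle inequality of a squared distance, in which the regularization parameters add. We prove that this rule for the parameters is optimal.
The cost vanishes only on the diagonal, converges to the unregularized one with an explicit error, and is given by a Sinkhorn-type iteration for finitely supported measures.
Tying $\epsilon$ to the distance turns it into a true (non-homogeneous) metric.
For random diagrams with bounded support and bounded total persistence, and at fixed $\epsilon$, we deduce oracle inequalities with remainder $O(1/n)$ over arbitrary models.
\end{abstract}

\section{Introduction}

Optimal Transport with Boundary (OTB), due to Figalli and Gigli \citep{FG}, compares two measures on a domain whose boundary can absorb or supply mass.
On a half-plane, its cost $\FG$ is the squared Wasserstein distance between the persistence diagrams of Topological Data Analysis \citep{DL}.
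Much of its usefulness comes from a few structural facts. It is homogeneous and jointly convex in the two measures, it vanishes only when they coincide, and its square root satisfies the triangle inequality.
None of these facts requires the masses to be finite. This matters because diagrams typically have a very large number of points near the boundary.

In applications, transport costs are often replaced by entropic regularizations \citep{Cuturi,Sejourne,LCO}, and one has to ask which of these facts survive.
Lacombe \citep{Lacombe} observed that even homogeneity can be lost in unbalanced models, and severely so in OTB.
He restored it by modifying the entropic term, and obtained a positive divergence after debiasing. This divergence has since been used as a loss between diagrams \citep{Node2vec}.
Convexity is left open in \citep{Lacombe}, and the triangle inequality is not addressed.
Already for probability measures, the Sinkhorn divergence is not jointly convex and its square root is not a distance \citep{Lavenant}.

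The purpose of this work is to recover a triangle inequality.
Recall that a non-negative function $\sqrt{F}$ satisfies it if and only if
\begin{equation}\label{eq:squared}
\frac{F(\alpha,\gamma)}{\epsilon_1+\epsilon_2}\le\frac{F(\alpha,\beta)}{\epsilon_1}+\frac{F(\beta,\gamma)}{\epsilon_2}\qquad\text{for all }\epsilon_1,\epsilon_2>0 .
\end{equation}
We construct a regularization of OTB on a half-space for which \eqref{eq:squared} holds exactly, each term being regularized at the level given by its denominator.
A point at distance $r$ from the boundary is observed through a Poisson count of mean $r^2/\epsilon$, and it disappears when this count is zero.
The proof does not glue transport plans. It uses an isometry between two $L^2$ spaces in place of a coupling.

\subsection*{Outline and Contributions}

\begin{itemize}
\item Section~\ref{sec:background} fixes the notation and reviews earlier work.
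\item Section~\ref{sec:model} defines the cost $\PFG_\epsilon$ for measures of finite total persistence on a half-space. It is homogeneous, jointly convex, positive without debiasing, and at most $\FG$. For persistence diagrams, each point contributes at most $5\epsilon\log(1+r^2/\epsilon)$ to the gap with $\FG$. A Sinkhorn-type iteration computes the cost for finitely supported measures.
\item Section~\ref{sec:triangle} contains the main result, the triangle inequality (Theorem~\ref{thm:triangle}). We show that its parameters cannot be increased, so that $\sqrt{\PFG_\epsilon}$ is not a metric at fixed $\epsilon$. We then derive a true metric that approximates $\sqrt{\FG}$ and has the same convergent sequences.
\item Section~\ref{sec:stat} treats expected persistence diagrams. For bounded support and bounded total persistence, and at fixed $\epsilon$, we obtain the rate $1/n$ and an oracle inequality that requires no assumption on the model being fitted.
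\item Section~\ref{sec:other} covers the other settings of \citep{Lacombe}. The exact inequality holds for partial and for balanced transport, and on any domain if the limiting cost is modified by a factor of at most $2$. For Kullback--Leibler marginal penalties we only obtain it with a loss.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Preliminary definitions and notation}

Let $d\ge1$ and $\Omega=\R^d\times(0,+\infty)$. Its points are written $x=(s,r)$ and $y=(s',r')$, so that $r$ is the distance from $x$ to the boundary. We set $c(x,y)=\|x-y\|^2$.
The \emph{total persistence} of a non-negative Borel measure $\alpha$ on $\Omega$ is $\Pers(\alpha)\defeq\int r^2\dd\alpha$, and $\MM$ is the set of measures for which it is finite.
We use the formulation of OTB by partial plans \citep[\S5.2]{Lacombe}:
\begin{equation}\label{eq:FG}
\FG(\alpha,\beta)=\inf_{\pi_1\le\alpha,\ \pi_2\le\beta}\ \int c\dd\pi+\Pers(\alpha-\pi_1)+\Pers(\beta-\pi_2),
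\end{equation}
where $\pi$ is a non-negative measure on $\Omega\times\Omega$ with marginals $\pi_1,\pi_2$.
The value is unchanged if $c$ is replaced by $\bar c(x,y)\defeq\min(c(x,y),r^2+r'^2)$, since the pairs where $\bar c<c$ can be removed from $\pi$.
Persistence diagrams are the integer-valued measures in the case $d=1$. A feature born at $t_1$ and dying at $t_2$ has coordinates $s=(t_1+t_2)/\sqrt2$ and $r=(t_2-t_1)/\sqrt2$.

Let $\varphi(p)=p\log p-p+1$. For finite measures, $\KL(\mu|\nu)=\int\varphi(\mathrm{d}\mu/\mathrm{d}\nu)\dd\nu$ if $\mu\ll\nu$, and $\KL(\mu|\nu)=+\infty$ otherwise.
We write $Ph=\int h\dd P$.
For probability measures $P,Q$ and a function $a$ bounded from below, the Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
Qa\le\KL(Q|P)+\log Pe^a,
\end{equation}
with equality if $a$ is bounded and $Q$ is proportional to $e^aP$.
Finally, $\Poi_\lambda(k)=e^{-\lambda}\lambda^k/k!$ for $k\in\N=\{0,1,\dots\}$, and $g_\epsilon(z)=(2/\pi\epsilon)^{d/2}e^{-2\|z\|^2/\epsilon}$ is the centered Gaussian density with covariance $\frac\epsilon4I_d$.

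\subsection{Regularization and the triangle inequality}

Cuturi \citep{Cuturi} proved a triangle inequality for transport under a constraint on the mutual information, and related results hold for penalized costs \citep{Muzellec}.
These quantities do not vanish on the diagonal in general.
Neither does the cost of the Schr\"odinger problem \citep{Leonard}, in which times add when paths are concatenated.
The Sinkhorn divergence does vanish on the diagonal \citep{Feydy}. Lavenant et al.\ \citep{Lavenant} show that it is not a squared distance, and obtain a distance from its Hessian by minimizing over paths of probability measures.
Gaussian smoothing \citep{GG} preserves the metric structure of balanced OT, but it requires solving an unregularized problem between continuous measures.
We are not aware of an earlier entropic regularization of OTB, or of balanced quadratic OT, that vanishes on the diagonal, is solved by a scaling iteration, and is known to satisfy an exact form of \eqref{eq:squared}.

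\section{A Poisson model of Regularized Optimal Transport with Boundary}\label{sec:model}

\subsection{Definition and first properties}

For $x\in\Omega$ and $\epsilon>0$, consider the probability density
\begin{equation}
p^\epsilon_x(k,z)\defeq\Poi_{r^2/\epsilon}(k)\,g_\epsilon(z-s),\qquad(k,z)\in\N\times\R^d .
\end{equation}
Let $Z=\{(k,z):k\ge1\}$. Integrals over $Z$ are taken with respect to the product of the counting and Lebesgue measures.
We collapse $\{0\}\times\R^d$ to a single point $\dagger$, and denote by $P^\epsilon_x$ the resulting law on $Z\cup\{\dagger\}$. Thus $P_x^\epsilon(\dagger)=e^{-r^2/\epsilon}$.
The superscript $\epsilon$ is dropped when there is no ambiguity.
For $\alpha\in\MM$, the function $p_\alpha\defeq\int p_x\dd\alpha(x)$ satisfies $\int_Zp_\alpha\le\Pers(\alpha)/\epsilon$, even if $\alpha$ has infinite mass.

\begin{definition}
For $\alpha,\beta\in\MM$ and $\epsilon>0$, the Poisson regularized cost is
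\begin{equation}\label{eq:primal}
\PFG_\epsilon(\alpha,\beta)\defeq\inf_{Q,Q'}\ \epsilon\int\KL(Q_x|P^\epsilon_x)\dd\alpha(x)+\epsilon\int\KL(Q'_y|P^\epsilon_y)\dd\beta(y),
\end{equation}
where $Q,Q'$ range over the Markov kernels from $\Omega$ to $Z\cup\{\dagger\}$ such that $\int Q_x\dd\alpha(x)$ and $\int Q'_y\dd\beta(y)$ coincide on $Z$.
\end{definition}

\paragraph{Interpretation.}
Both measures are observed through the same noise, and we pay the least entropy needed for the two observations to agree. No constraint is imposed at $\dagger$, which plays the role of the boundary.
As in \citep{Lacombe}, there are two one-sided entropic terms, but here each of them involves only one input measure.
Without the point $\dagger$, \eqref{eq:primal} would be an entropic barycenter problem for two measures, as in \citep{IBP}.

The choice of the noise is explained by the identity
\begin{equation}\label{eq:product}
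\sqrt{p_xp_y}=e^{-c(x,y)/2\epsilon}\,p_{\left(\frac{s+s'}2,\sqrt{rr'}\right)}\qquad\text{on }\N\times\R^d .
\end{equation}
It shows that making two observations agree costs at most $c(x,y)$, while making one disappear costs $-\epsilon\log P_x(\dagger)=r^2$. These are the two prices that appear in \eqref{eq:FG}.
Near the boundary, a point is visible with probability about $r^2/\epsilon$. The reweighting $r^2\alpha$ proposed in \citep{Lacombe} thus arises from the noise itself.

\medskip
Let $\HH$ be the set of Borel functions $h:\N\times\R^d\to(0,+\infty)$ such that $\log h$ is bounded and $h(0,\cdot)=1$. We also view them as functions on $Z\cup\{\dagger\}$.
If $C^{-1}\le h\le C$, then $|\log P_xh|\le C^2r^2/\epsilon$, so the integrals below are finite.

\begin{proposition}[Dual formulation]\label{prop:dual}
For $\alpha,\beta\in\MM$, the infimum in \eqref{eq:primal} is attained, and
\begin{equation}\label{eq:dual}
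\frac{\PFG_\epsilon(\alpha,\beta)}{\epsilon}=\sup_{h\in\HH}\ -\int\log P^\epsilon_xh\dd\alpha(x)-\int\log P^\epsilon_y(1/h)\dd\beta(y).
\end{equation}
\end{proposition}

The proof is a standard convex duality argument and is given in the appendix.

\begin{proposition}\label{prop:basic}
Let $\alpha,\beta\in\MM$.
\begin{enumerate}
\item $\PFG_\epsilon$ is symmetric, $1$-homogeneous and jointly convex.
\item $\PFG_\epsilon(\alpha,\beta)\le\FG(\alpha,\beta)$, and $\PFG_\epsilon(\alpha,0)=\Pers(\alpha)$.
\item $\PFG_\epsilon(\alpha,\beta)\ge\epsilon\int_Z(\sqrt{p_\alpha}-\sqrt{p_\beta})^2$. Moreover, $\PFG_\epsilon(\alpha,\beta)=0$ if and only if $\alpha=\beta$.
\item If $\alpha$ and $\beta$ are supported in $\{r\le R\}$, then
$\displaystyle\PFG_\epsilon(\alpha,\beta)\le\epsilon e^{R^2/\epsilon}\int_Z\frac{(p_\alpha-p_\beta)^2}{\max(p_\alpha,p_\beta)}$, with $0/0=0$.
\end{enumerate}
\end{proposition}

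\begin{proof}
1. Symmetry is clear, and \eqref{eq:dual} is a supremum of linear functions of $(\alpha,\beta)$.

2. For $h\in\HH$, set $f(x)=-\epsilon\log P_xh$ and $g(y)=-\epsilon\log P_y(1/h)$.
Since $h(\dagger)=1$, we have $f(x)\le r^2$ and $g(y)\le r'^2$.
The Cauchy--Schwarz inequality and \eqref{eq:product} give $P_xh\cdot P_y(1/h)\ge e^{-c(x,y)/\epsilon}$, that is, $f(x)+g(y)\le c(x,y)$.
Hence $\int f\dd\alpha+\int g\dd\beta$ is at most the cost of any partial plan.
If $\beta=0$, the constraint in \eqref{eq:primal} forces $Q_x=\delta_\dagger$ for $\alpha$-almost every $x$, at cost $\Pers(\alpha)$.

3. As $-\log u\ge1-u$, the objective in \eqref{eq:dual} is at least $\int_Z(1-h)p_\alpha+(1-1/h)p_\beta$.
Discarding the trivial case $\alpha=\beta=0$, take $h=\sqrt{p_\beta/p_\alpha}$ on $Z$, truncated to $[1/n,n]$. The integrand is non-negative and increases to $(\sqrt{p_\alpha}-\sqrt{p_\beta})^2$, which proves the bound.

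For $(k,z)\in Z$, the function
\begin{equation}\label{eq:separating}
x\mapsto p_x(k,z)/r^2=\frac{1}{\epsilon k}\,\Poi_{r^2/\epsilon}(k-1)\,g_\epsilon(z-s)
\end{equation}
extends to an element of $C_0(\overline\Omega)$. These functions separate finite measures on $\overline\Omega$.
Indeed, suppose that a finite signed measure $\omega$ annihilates all of them, and take the Fourier transform in $z$. For each $\xi\in\R^d$, the analytic function $u\mapsto\int e^{i\xi\cdot s-ur^2}\dd\omega$ on $(0,+\infty)$ then vanishes at $1/\epsilon$ together with all its derivatives. It is therefore zero, and $\omega=0$.
If $\PFG_\epsilon(\alpha,\beta)=0$, the continuous functions $p_\alpha$ and $p_\beta$ agree on $Z$, so $r^2\alpha=r^2\beta$. The converse follows by taking $Q=Q'=P$.

4. Let $\xi=\min(1,p_\beta/p_\alpha)$. Let $Q_x$ have density $\xi p_x$ on $Z$, the remaining mass being put on $\dagger$, and define $Q'$ symmetrically. Both mixtures equal $\min(p_\alpha,p_\beta)$ on $Z$.
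Write $q=e^{-r^2/\epsilon}$. Using $\varphi(p)\le(p-1)^2$, then the Cauchy--Schwarz inequality with $\int_Zp_x=1-q$, we get
\[
\KL(Q_x|P_x)\le\int_Z(1-\xi)^2p_x+\frac1q\left(\int_Z(1-\xi)p_x\right)^2\le\frac1q\int_Z(1-\xi)^2p_x .
\]
It remains to integrate against $\alpha$ and to add the corresponding bound for $\beta$.
\end{proof}

\subsection{Approximation of the unregularized cost}

\begin{theorem}\label{thm:approx}
There is a constant $C_d$, with $C_1\le5$, such that for all $\alpha,\beta\in\MM$ and $\epsilon>0$,
\[
0\le\FG(\alpha,\beta)-\PFG_\epsilon(\alpha,\beta)\le\Err_\epsilon(\alpha,\beta)\defeq C_d\int\epsilon\log\left(1+\frac{r^2}\epsilon\right)\dd(\alpha+\beta).
\]
In particular, $\PFG_\epsilon(\alpha,\beta)\to\FG(\alpha,\beta)$ as $\epsilon\to0$.
\end{theorem}

The integrand is at most $r^2$. Points close to the boundary therefore contribute through their total persistence, however many they are.

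\begin{proof}
The lower bound is Proposition~\ref{prop:basic}. After dilating space by $\epsilon^{-1/2}$, we may assume that $\epsilon=1$. Let $D=d+1$ and define on $Z$
\[
\sigma_x(k,z)\defeq\frac{r^2(1+r^2)}{k^2}\left(\frac2\pi\right)^{d/2}\left(\frac{1+2r^2/D}{1+4\|z-s\|^2/D}\right)^{D/2}.
\]
We claim that
\begin{equation}\label{eq:majorant}
p_x\,p_y\,e^{\bar c(x,y)}\le\sigma_x\,\sigma_y\qquad\text{on }Z.
\end{equation}
Let $\Delta=2\|z-s\|^2+2\|z-s'\|^2$, so that $\Delta\ge\|s-s'\|^2$.
Since $\bar c(x,y)=(r-r')^2+\min(\|s-s'\|^2,2rr')$, the left-hand side of \eqref{eq:majorant} is at most $\Poi_{rr'}(k)^2(2/\pi)^de^{-(\Delta-2rr')_+}$.
Markov's inequality for the second moment gives $\Poi_{rr'}(k)\le rr'(1+rr')/k^2$. Moreover,
\[
e^{-(\Delta-2rr')_+}\le\left(1+\frac{(\Delta-2rr')_+}{D}\right)^{-D}\le\left(\frac{1+2rr'/D}{1+\Delta/D}\right)^D .
\]
The claim now follows from $(1+urr')^2\le(1+ur^2)(1+ur'^2)$, applied with $u=1$ and $u=2/D$, and from $(1+\Delta/D)^2\ge(1+4\|z-s\|^2/D)(1+4\|z-s'\|^2/D)$.

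Let $K_d=\frac{\pi^2}6(2/\pi)^{d/2}\int_{\R^d}(1+4\|z\|^2/D)^{-D/2}\dd z$.
This constant is finite because $D>d$, and it is at least $1$ because the integrand dominates $e^{-2\|z\|^2}$.
With $C_d\defeq K_d+\frac{d+3}2$, Bernoulli's inequality gives
\begin{equation}\label{eq:mass}
1+\int_Z\sigma_x\le1+K_dr^2(1+r^2)^{\frac{d+3}2}\le(1+r^2)^{C_d}.
\end{equation}
For $d=1$ we have $K_1=\pi^{5/2}/6<3$, hence $C_1\le5$.

Now let $(Q,Q')$ be optimal in \eqref{eq:primal}.
The restrictions of $\alpha(\mathrm{d}x)Q_x$ and $\beta(\mathrm{d}y)Q'_y$ to $\Omega\times Z$ are finite, since they have finite entropy with respect to finite measures. They have the same marginal on $Z$.
Glue them along $Z$, and let $\pi$ be the marginal of the result in $(x,y)$.
This is a partial plan, with $\alpha-\pi_1=Q_x(\dagger)\alpha$ and $\beta-\pi_2=Q'_y(\dagger)\beta$.

Set $a_x=\log(\sigma_x/p_x)$ on $Z$ and $a_x(\dagger)=r^2$.
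By \eqref{eq:majorant}, we have $\bar c(x,y)\le a_x+a_y$ on $Z$, and taking $y=x$ shows that $a_x\ge0$.
Using $\pi$ in \eqref{eq:FG} with the cost $\bar c$, we obtain
\[
\FG(\alpha,\beta)\le\int Q_xa_x\dd\alpha(x)+\int Q'_ya_y\dd\beta(y).
\]
As $P_xe^{a_x}=1+\int_Z\sigma_x$, the upper bound follows from \eqref{eq:gibbs} and \eqref{eq:mass}. The limit follows by dominated convergence.
\end{proof}

\subsection{Sinkhorn algorithm}

The scaling iteration of \citep{IBP} adapts as follows. Starting from $u_0=v_0=1$, set
\begin{equation}\label{eq:sinkhorn}
\begin{gathered}
h_j=\left(\frac{\int p_y\,v_j(y)^{-1}\dd\beta(y)}{\int p_x\,u_j(x)^{-1}\dd\alpha(x)}\right)^{1/2}\quad\text{on }Z,\\
u_{j+1}(x)=e^{-r^2/\epsilon}+\int_Zh_jp_x,\qquad v_{j+1}(y)=e^{-r'^2/\epsilon}+\int_Z\frac{p_y}{h_j}.
\end{gathered}
\end{equation}
The iterates do not change when $(\alpha,\beta)$ is replaced by $(\lambda\alpha,\lambda\beta)$ with $\lambda>0$.
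Once a quadrature on $Z$ is fixed, one step takes time linear in the number of points. The next statement, proved in the appendix, concerns exact integrals.

\begin{proposition}\label{prop:sinkhorn}
Let $\alpha,\beta$ be non-zero and finitely supported. Then $(u_j,v_j)$ converges geometrically, on the supports, to a positive pair $(u,v)$, and
\[
\PFG_\epsilon(\alpha,\beta)=-\epsilon\int\log u\dd\alpha-\epsilon\int\log v\dd\beta .
\]
\end{proposition}

\section{The triangle inequality}\label{sec:triangle}

\subsection{Statement and proof}

\begin{theorem}\label{thm:triangle}
For all $\alpha,\beta,\gamma\in\MM$ and all $\epsilon_1,\epsilon_2>0$,
\begin{equation}\label{eq:triangle}
\frac{\PFG_{\epsilon_1+\epsilon_2}(\alpha,\gamma)}{\epsilon_1+\epsilon_2}\le\frac{\PFG_{\epsilon_1}(\alpha,\beta)}{\epsilon_1}+\frac{\PFG_{\epsilon_2}(\beta,\gamma)}{\epsilon_2}.
\end{equation}
\end{theorem}

We place all the noise levels on one process.
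Under $\E_x$, let $L_t=(N_t,\ ts+\frac12B_t)$, where $N$ is a Poisson process of rate $r^2$ and $B$ is an independent standard Brownian motion in $\R^d$.
Up to a rescaling of its second coordinate, $L_{1/\epsilon}$ has density $p^\epsilon_x$. This rescaling preserves $\HH$, so \eqref{eq:dual} reads
\begin{equation}\label{eq:dualprocess}
\frac{\PFG_\epsilon(\alpha,\beta)}{\epsilon}=\sup_{h\in\HH}\ -\int\log\E_x\big[h(L_{1/\epsilon})\big]\dd\alpha(x)-\int\log\E_y\big[h(L_{1/\epsilon})^{-1}\big]\dd\beta(y).
\end{equation}
Set $t=1/(\epsilon_1+\epsilon_2)$, $t_i=1/\epsilon_i$ and $\tau_i=t_i-t>0$. The additivity of the parameters enters through the relation
\begin{equation}\label{eq:times}
\tau_1\tau_2=t^2 .
\end{equation}

\begin{lemma}\label{lemma:key}
Let $x\in\Omega$, and let $F,G,h$ be bounded positive Borel functions on $\N\times\R^d$, with $1/h$ bounded. Then
\[
\E_x[F(L_{t_1})]\;\E_x[G(L_{t_2})]\le\E_x\big[h(L_t)F(L_{t_1})^2\big]^{1/2}\;\E_x\big[h(L_t)^{-1}G(L_{t_2})^2\big]^{1/2}.
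\]
\end{lemma}

The proof uses the exponential vectors of the Poisson and Wiener spaces, a classical tool \citep{Partha}.

\begin{proof}
Let $\LL_\tau$ be the law of $L_\tau$, so that $\LL_{t_i}=\LL_t*\LL_{\tau_i}$. For $\xi=(\xi_0,\xi')\in\R\times\R^d$, define
\[
e^\xi_\tau(k,S)\defeq\left(1+\frac{\xi_0}r\right)^k\exp\left(-\tau r\xi_0+2\xi'\cdot(S-\tau s)-\frac\tau2\|\xi'\|^2\right).
\]
This formula, and the generating functions of the Poisson and Gaussian laws, give
\begin{equation}\label{eq:exp}
e^\xi_{t+\tau}(w+w')=e^\xi_t(w)\,e^\xi_\tau(w'),\qquad\int e^\xi_\tau\dd\LL_\tau=1,\qquad\int e^\xi_\tau e^\zeta_\tau\dd\LL_\tau=e^{\tau\,\xi\cdot\zeta}.
\end{equation}
The functions $e^\xi_\tau$ span a dense subspace of $L^2(\LL_\tau)$. Indeed, if $f$ is orthogonal to all of them, then the Laplace transform of the signed measure $f\LL_\tau$ is defined everywhere and is zero.

By the last identity in \eqref{eq:exp}, the assignment
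\[
Ue^\zeta_{\tau_2}\defeq e_{\tau_1}^{-\sqrt{\tau_2/\tau_1}\,\zeta}
\]
preserves inner products. It therefore extends to a linear isometry $U:L^2(\LL_{\tau_2})\to L^2(\LL_{\tau_1})$.
We claim that for all $F\in L^2(\LL_{t_1})$ and $G\in L^2(\LL_{t_2})$,
\begin{equation}\label{eq:identity}
\int F\dd\LL_{t_1}\int G\dd\LL_{t_2}=\int\big\langle F(w+\cdot),\,U[G(w+\cdot)]\big\rangle_{L^2(\LL_{\tau_1})}\dd\LL_t(w).
\end{equation}
Since $\LL_{t_i}=\LL_t*\LL_{\tau_i}$, both sides are bounded bilinear forms in $(F,G)$. It is thus enough to consider $F=e^\xi_{t_1}$ and $G=e^\zeta_{t_2}$.
The left-hand side is then $1$. By \eqref{eq:exp}, the right-hand side is $e^{t\,\xi\cdot\zeta}\,e^{-\sqrt{\tau_1\tau_2}\,\xi\cdot\zeta}$, which is $1$ by \eqref{eq:times}.

As $U$ is an isometry, the integrand in \eqref{eq:identity} is at most
\[
\Big(h(w)^{1/2}\,\|F(w+\cdot)\|_{L^2(\LL_{\tau_1})}\Big)\Big(h(w)^{-1/2}\,\|G(w+\cdot)\|_{L^2(\LL_{\tau_2})}\Big).
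\]
The Cauchy--Schwarz inequality in $w$ and the independence of the increments of $L$ conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
Under $\E_x$, the conditional law of $L_t$ given $L_{t_i}=(k,S)$ is
\[
\mathrm{Binomial}\left(k,\frac t{t_i}\right)\otimes\mathcal N\left(\frac t{t_i}S,\ \frac{t\tau_i}{4t_i}I_d\right),
\]
which does not depend on $x$. Given $h\in\HH$, we use these kernels to define
\[
h_1(w)\defeq\E[h(L_t)\mid L_{t_1}=w],\qquad h_2(w)\defeq\E[h(L_t)^{-1}\mid L_{t_2}=w].
\]
Both functions belong to $\HH$, because $N_{t_i}=0$ implies $N_t=0$.

Apply Lemma~\ref{lemma:key} with $F=1/h_1$ and $G=1/h_2$.
Conditioning on $L_{t_1}$ shows that $\E_x[h(L_t)F(L_{t_1})^2]=\E_x[F(L_{t_1})]$. In the same way, $\E_x[h(L_t)^{-1}G(L_{t_2})^2]=\E_x[G(L_{t_2})]$.
The left-hand side of the lemma is therefore at most its own square root, which means that
\begin{equation}\label{eq:middle}
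\E_x\big[h_1(L_{t_1})^{-1}\big]\;\E_x\big[h_2(L_{t_2})^{-1}\big]\le1\qquad\text{for all }x\in\Omega .
\end{equation}
We also have $\E_x[h(L_t)]=\E_x[h_1(L_{t_1})]$ and $\E_x[h(L_t)^{-1}]=\E_x[h_2(L_{t_2})]$ for all $x$.
Integrating the logarithm of \eqref{eq:middle} against $\beta$, we obtain
\begin{align*}
-\int\log\E_x[h(L_t)]\dd\alpha&-\int\log\E_x[h(L_t)^{-1}]\dd\gamma\\
\le{}&-\int\log\E_x[h_1(L_{t_1})]\dd\alpha-\int\log\E_x[h_1(L_{t_1})^{-1}]\dd\beta\\
&-\int\log\E_x[h_2(L_{t_2})^{-1}]\dd\beta-\int\log\E_x[h_2(L_{t_2})]\dd\gamma ,
\end{align*}
where all the integrals are finite.
By \eqref{eq:dualprocess}, the last two lines are at most $\PFG_{\epsilon_1}(\alpha,\beta)/\epsilon_1$ and $\PFG_{\epsilon_2}(\beta,\gamma)/\epsilon_2$, respectively. Taking the supremum over $h$ gives \eqref{eq:triangle}.
\end{proof}

\begin{remark}
Lemma~\ref{lemma:key} would be immediate if the pairs $(L_t,L_{t_1})$ and $(L_t,L_{t_2})$ could be glued along $L_t$ so that $L_{t_1}$ and $L_{t_2}$ become independent.
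This is possible for the Gaussian coordinate, but not for the Poisson coordinate near the boundary. The event $N_t\ge1$ has probability of order $r^2$, and it would be contained in the intersection of two independent events of probability $O(r^2)$ each.
The isometry $U$ replaces this missing coupling.
\end{remark}

\subsection{The parameters cannot be increased}

With $\theta=\epsilon_1/\epsilon$ and $\epsilon=\epsilon_1+\epsilon_2$, Theorem~\ref{thm:triangle} takes the form
\begin{equation}\label{eq:weighted}
\PFG_\epsilon(\alpha,\gamma)\le\frac1\theta\,\PFG_{\epsilon_1}(\alpha,\beta)+\frac1{1-\theta}\,\PFG_{\epsilon_2}(\beta,\gamma).
\end{equation}

\begin{proposition}\label{prop:sharp}
Let $\theta\in(0,1)$ and $\epsilon,\epsilon_1,\epsilon_2>0$ be arbitrary. If \eqref{eq:weighted} holds whenever $\alpha,\beta,\gamma$ are sums of two Dirac masses, then $\epsilon_1\le\theta\epsilon$ and $\epsilon_2\le(1-\theta)\epsilon$.
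In particular, $\sqrt{\PFG_\epsilon}$ is not a metric.
\end{proposition}

\begin{proof}
Let $\ell\to+\infty$. For $a\in\R$, write $[a]$ for the point with $s=(a,0,\dots,0)$ and $r=2\ell$. Take
\[
\alpha=2\delta_{[0]},\qquad\beta=\delta_{[\theta\ell]}+\delta_{[-\theta\ell]},\qquad\gamma=\delta_{[\ell]}+\delta_{[-\ell]}.
\]
By Proposition~\ref{prop:basic}, $\PFG_{\epsilon_2}(\beta,\gamma)\le2(1-\theta)^2\ell^2$.

For the pair $(\alpha,\beta)$, choose $Q'_{[\pm\theta\ell]}=P^{\epsilon_1}_{[\pm\theta\ell/2]}$, and let $Q_{[0]}$ be the average of these two laws.
Collapsing $\{k=0\}$ can only decrease relative entropies, so it is enough to compute those of the Gaussian parts.
Each $Q'_{[\pm\theta\ell]}$ contributes at most $\theta^2\ell^2/2\epsilon_1$.
The entropy of the average is this quantity minus the Jensen--Shannon divergence between the two Gaussian laws, and this divergence tends to $\log2$. Hence
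\[
\PFG_{\epsilon_1}(\alpha,\beta)\le2\theta^2\ell^2-2\epsilon_1\log2+o(1).
\]

For the pair $(\alpha,\gamma)$, take $h(k,z)=e^{2\ell|z_1|/\epsilon}$ on $Z$ in \eqref{eq:dual}, which is allowed by truncation and dominated convergence.
Then $P^\epsilon_{[0]}h\le2e^{\ell^2/2\epsilon}$ and $P^\epsilon_{[\pm\ell]}(1/h)\le e^{-3\ell^2/2\epsilon}+e^{-4\ell^2/\epsilon}$, so that
\[
\PFG_\epsilon(\alpha,\gamma)\ge2\ell^2-2\epsilon\log2+o(1).
\]
The terms in $\ell^2$ cancel in \eqref{eq:weighted}, leaving $\epsilon_1\le\theta\epsilon$. The other condition follows by symmetry.
A squared metric would satisfy \eqref{eq:weighted} with $\theta=1/2$ and $\epsilon_1=\epsilon_2=\epsilon$.
\end{proof}

\subsection{A regularized metric}

\begin{corollary}\label{cor:topology}
Fix $\epsilon>0$. For all $\alpha,\beta\in\MM$,
\begin{equation}\label{eq:pers}
\left|\sqrt{\Pers(\alpha)}-\sqrt{\Pers(\beta)}\right|\le\sqrt{\PFG_\epsilon(\alpha,\beta)}.
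\end{equation}
Moreover, for a sequence $(\alpha_n)$ in $\MM$, $\PFG_\epsilon(\alpha_n,\alpha)\to0$ if and only if $\FG(\alpha_n,\alpha)\to0$.
\end{corollary}

The proof is given in the appendix.
In the terminology of Chistyakov \citep{Chistyakov}, Theorem~\ref{thm:triangle} states that $\PFG_\epsilon/\epsilon$ is a \emph{metric modular}. We can thus apply his construction of a metric from a modular.

\begin{corollary}\label{cor:metric}
For $\eta>0$, define
\[
\mathrm{d}_\eta(\alpha,\beta)\defeq\inf\{t>0:\ \PFG_{\eta t}(\alpha,\beta)\le t^2\}.
\]
Then $\mathrm{d}_\eta$ is a metric on $\MM$. Its closed balls are convex, and it has the same convergent sequences as $\sqrt\FG$. With $W=\sqrt{\FG(\alpha,\beta)}>0$, one has
\[
W^2-\Err_{\eta W}(\alpha,\beta)\le\mathrm{d}_\eta(\alpha,\beta)^2\le W^2,
\]
so that $\mathrm{d}_\eta(\alpha,\beta)\to W$ as $\eta\to0$.
\end{corollary}

\begin{proof}
Let $w_\epsilon=\PFG_\epsilon/\epsilon$. Taking $\gamma=\beta$ in \eqref{eq:triangle} shows that $w_\epsilon$ is non-increasing in $\epsilon$.
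The defining condition reads $\eta w_{\eta t}\le t$, so the admissible values of $t$ form a half-line. It contains $W$ when $W>0$, by Proposition~\ref{prop:basic}.
By \eqref{eq:triangle}, the sum of values admissible for $(\alpha,\beta)$ and for $(\beta,\gamma)$ is admissible for $(\alpha,\gamma)$. This is the triangle inequality.

If $\mathrm{d}_\eta<1/\eta$, monotonicity gives $\eta w_1\le\mathrm{d}_\eta$. Definiteness and the statement on sequences then follow from Proposition~\ref{prop:basic} and Corollary~\ref{cor:topology}.
The closed ball of radius $t$ around $\alpha$ is the intersection of the convex sets $\{\PFG_{\eta t'}(\alpha,\cdot)\le t'^2\}$ over $t'>t$.
Finally, let $t\le W$ be admissible. Since $\Err_\epsilon$ increases with $\epsilon$, Theorem~\ref{thm:approx} gives $W^2\le t^2+\Err_{\eta t}\le t^2+\Err_{\eta W}$.
\end{proof}

For finite diagrams, $\mathrm{d}_\eta$ can be found by bisection on $t$, each step being a run of \eqref{eq:sinkhorn}.
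Unlike $\PFG_\epsilon$, this metric is not homogeneous: $\mathrm{d}_\eta(\lambda\alpha,\lambda\beta)=\sqrt\lambda\,\mathrm{d}_{\eta\sqrt\lambda}(\alpha,\beta)$.

\section{Application to expected persistence diagrams}\label{sec:stat}

Let $\mu_1,\dots,\mu_n$ be i.i.d.\ random measures, for instance persistence diagrams. Assume that almost surely they are supported in $[0,L]^d\times(0,R]$ and satisfy $\Pers(\mu_i)\le M$. No bound is assumed on their number of points.
Let $\mu=\E\mu_1$ and $\bar\mu_n=\frac1n\sum_i\mu_i$.
The estimation and quantization of $\mu$ for the loss $\FG$ are studied in \citep{DL2}.
For that loss, $\bar\mu_n$ cannot converge faster than $n^{-1/2}$ in general. For example, if $\mu_1$ is $\delta_x$ or $0$ with equal probabilities, then $\FG(\bar\mu_n,\mu)=r^2|\bar\mu_n(\{x\})-\frac12|$.
Below, expectations are understood as outer expectations when measurability is in question.

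\begin{theorem}\label{thm:stat}
Let $\Gamma_\epsilon\defeq2M(1+R^2/\epsilon)(1+L/\sqrt\epsilon)^de^{R^2/\epsilon}$. Under the assumptions above:
\begin{enumerate}
\item $\E\,\PFG_\epsilon(\bar\mu_n,\mu)\le\Gamma_\epsilon/n$.
\item Let $\mathcal F$ be any subset of $\MM$, and suppose that $\hat\beta_n$ minimizes $\PFG_\epsilon(\bar\mu_n,\cdot)$ over $\mathcal F$. Then for $0<\delta<\epsilon$,
\[
\E\,\PFG_{\epsilon+\delta}(\mu,\hat\beta_n)\le\frac{\epsilon+\delta}{\epsilon-\delta}\,\inf_{\beta\in\mathcal F}\PFG_{\epsilon-\delta}(\mu,\beta)+\frac{2(\epsilon+\delta)}{\delta}\,\frac{\Gamma_\delta}n .
\]
\end{enumerate}
\end{theorem}

The remainder does not depend on $\mathcal F$, and the infimum is at most $\inf_{\mathcal F}\FG(\mu,\cdot)$.
For instance, $\mathcal F$ may be the set of measures with $k$ atoms, in which case the remainder is uniform in $k$.
The proof of the first point follows the $\chi^2$ computation used for Gaussian smoothing in \citep{GGNP}.

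\begin{proof}
1. We may assume that $\mu\neq0$. Let $\Phi=\sup_xp_x/r^2$, where $x$ ranges over $[0,L]^d\times(0,R]$.
On $Z$ we have $p_{\mu_1}\le M\Phi$ and $\E p_{\mu_1}=p_\mu$, so that $\E(p_{\bar\mu_n}-p_\mu)^2\le M\Phi\,p_\mu/n$.
Proposition~\ref{prop:basic} then gives
\[
\E\,\PFG_\epsilon(\bar\mu_n,\mu)\le\frac Mn\,e^{R^2/\epsilon}\int_Z\epsilon\Phi .
\]
Markov's inequality gives $\Poi_\lambda(k-1)\le(1+\lambda)/k$. By \eqref{eq:separating},
\[
\epsilon\Phi(k,z)\le\frac{1+R^2/\epsilon}{k^2}\sup_{s\in[0,L]^d}g_\epsilon(z-s).
\]
The supremum has integral $(1+L\sqrt{2/\pi\epsilon})^d$, and $\sum_kk^{-2}\le2$.

2. Let $w_\epsilon=\PFG_\epsilon/\epsilon$ and $\beta\in\mathcal F$. Applying Theorem~\ref{thm:triangle}, the minimality of $\hat\beta_n$, and Theorem~\ref{thm:triangle} again,
\[
w_{\epsilon+\delta}(\mu,\hat\beta_n)\le w_\delta(\mu,\bar\mu_n)+w_\epsilon(\bar\mu_n,\beta)\le2w_\delta(\mu,\bar\mu_n)+w_{\epsilon-\delta}(\mu,\beta).
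\]
Take expectations and use the first point at level $\delta$.
\end{proof}

\section{Other transport models}\label{sec:other}

\subsection{The TV case and general domains}

Fix $\rho>0$, and place two finite measures on $\R^d$ at height $r=\sqrt\rho$.
Then \eqref{eq:FG} is the Optimal Partial Transport problem in which each unit of unmatched mass costs $\rho$.
This is the Total Variation (TV) model, whose standard regularization is not homogeneous \citep[\S3.3]{Lacombe}. The results of Sections~\ref{sec:model} and~\ref{sec:triangle} apply to it without change.

Now let $\mathcal O\subsetneq\R^d$ be any non-empty open set, and let $\FG_{\mathcal O}$ be its OTB cost.
The map $\iota(s)=(s,\mathrm{dist}(s,\partial\mathcal O))$ sends $\mathcal O$ into $\Omega$ and preserves the distance to the boundary. It multiplies squared distances by a factor between $1$ and $2$.
Hence $(\alpha,\beta)\mapsto\PFG_\epsilon(\iota_\#\alpha,\iota_\#\beta)$ satisfies \eqref{eq:triangle} exactly, and its limit as $\epsilon\to0$ lies between $\FG_{\mathcal O}$ and $2\FG_{\mathcal O}$.

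\subsection{The balanced and KL cases}

In this subsection, measures are finite measures on $\R^d$ with a finite second moment.
For equal masses, let $\mathrm G_\epsilon(\alpha,\beta)$ be defined by \eqref{eq:primal} with $Z=\R^d$, no point $\dagger$, and $P_x$ the Gaussian law $g_\epsilon(\cdot-x)$.
For $\epsilon\le\rho<+\infty$ and arbitrary masses, set
\begin{align*}
\mathrm G_{\epsilon,\rho}(\alpha,\beta)&\defeq\inf_{\alpha',\beta'}\ \mathrm G_\epsilon(\alpha',\beta')+\rho\KL(\alpha'|\alpha)+\rho\KL(\beta'|\beta),\\
\OT_\rho(\alpha,\beta)&\defeq\inf_\pi\ \int c\dd\pi+\rho\KL(\pi_1|\alpha)+\rho\KL(\pi_2|\beta),
\end{align*}
where $\alpha',\beta'$ range over all finite measures of equal mass.
The function $\sqrt{\OT_\rho}$ is a metric, the Gaussian Hellinger--Kantorovich distance \citep[\S7.8]{LMS}.

\begin{proposition}\label{prop:gaussian}
The cost $\mathrm G_\epsilon$ satisfies \eqref{eq:triangle} for measures of equal mass. For $\epsilon\le\rho$ and $\theta\in(0,1)$, one has
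\begin{equation}\label{eq:sandwich}
\OT_\rho(\alpha*g_\epsilon,\beta*g_\epsilon)\le\mathrm G_{\epsilon,\rho}(\alpha,\beta)\le\frac1{1-\theta}\,\OT_\rho(\alpha*g_{\theta\epsilon},\beta*g_{\theta\epsilon}),
\end{equation}
and consequently
\[
\sqrt{(1-\theta)\,\mathrm G_{\epsilon,\rho}(\alpha,\gamma)}\le\sqrt{\mathrm G_{\theta\epsilon,\rho}(\alpha,\beta)}+\sqrt{\mathrm G_{\theta\epsilon,\rho}(\beta,\gamma)}.
\]
\end{proposition}

\begin{proof}
For the first claim, delete the Poisson coordinate and the point $\dagger$ from the proofs of Proposition~\ref{prop:dual}, Lemma~\ref{lemma:key} and Theorem~\ref{thm:triangle}. The test functions are then all the positive functions with bounded logarithm.

For the lower bound in \eqref{eq:sandwich}, let $(Q,Q')$ be admissible for $(\alpha',\beta')$, with common mixture $\nu$.
Talagrand's inequality \citep{Talagrand} reads $2W_2^2(Q_x,P_x)\le\epsilon\KL(Q_x|P_x)$, where $W_2$ is the quadratic Wasserstein distance.
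By convexity of $W_2^2$, the cost of $(Q,Q')$ is at least
\[
2W_2^2(\nu,\alpha'*g_\epsilon)+2W_2^2(\nu,\beta'*g_\epsilon)\ge W_2^2(\alpha'*g_\epsilon,\beta'*g_\epsilon).
\]
Since convolution decreases $\KL$, the lower bound follows.

For the upper bound, let $\pi$ be a plan of finite cost between $\alpha*g_{\theta\epsilon}$ and $\beta*g_{\theta\epsilon}$.
Given $(x',y')$ distributed according to $\pi$, draw $x$ from the law proportional to $g_{\theta\epsilon}(x'-x)\alpha(\mathrm{d}x)$, and draw $y$ similarly from $y'$ and $\beta$. Independently, draw $z$ with density $g_{(1-\theta)\epsilon}(\cdot-\frac{x'+y'}2)$.
Write $\alpha'(\mathrm{d}x)Q_x$ and $\beta'(\mathrm{d}y)Q'_y$ for the distributions of $(x,z)$ and $(y,z)$. The kernels $Q,Q'$ are admissible for $(\alpha',\beta')$.
Let $H=\KL(\pi_1|\alpha*g_{\theta\epsilon})$. The chain rule and the data processing inequality give $\KL(\alpha'|\alpha)\le H$ and
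\[
\KL(\alpha'|\alpha)+\int\KL(Q_x|P_x)\dd\alpha'\le H+\frac1{2(1-\theta)\epsilon}\int c\dd\pi .
\]
Multiply these two inequalities by $\rho-\epsilon$ and $\epsilon$ respectively, and add them to their analogues for $\beta$. This proves \eqref{eq:sandwich}.
The last claim follows from \eqref{eq:sandwich} and the triangle inequality for $\sqrt{\OT_\rho}$.
\end{proof}

\section{Discussion}

On a half-space, a single entropic model can be homogeneous, jointly convex, unbiased and bounded by the exact cost, while satisfying a triangle inequality.
The price is that regularization parameters add along the triangle. Proposition~\ref{prop:sharp} shows that this cannot be avoided in our model.

Several questions remain open.
On a general domain, our regularization converges only to a cost within a factor $2$ of that of Figalli and Gigli, and we do not know whether an exact version exists.
For KL marginal penalties, we have not proved \eqref{eq:triangle} itself.
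The constant in Theorem~\ref{thm:stat} is exponential in $R^2/\epsilon$, and our bound on the contraction rate of \eqref{eq:sinkhorn} degrades at least as fast. We have not analyzed the quadrature error in \eqref{eq:sinkhorn}, nor tested the model numerically.
Finally, Fr\'echet means for $\PFG_\epsilon$ solve a convex problem. Their existence and uniqueness deserve a separate study.

\begin{thebibliography}{99}
\small

\bibitem{IBP} J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, and G. Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 37(2), 2015.

\bibitem{Chistyakov} V. V. Chistyakov. Modular metric spaces, I: Basic concepts. \emph{Nonlinear Anal.}, 72(1), 2010.

\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.

\bibitem{DL2} V. Divol and T. Lacombe. Estimation and quantization of expected persistence diagrams. In \emph{ICML}, 2021.

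\bibitem{DL} V. Divol and T. Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. \emph{J. Appl. Comput. Topol.}, 5, 2021.

\bibitem{Feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e, and G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem{FG} A. Figalli and N. Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. \emph{J. Math. Pures Appl.}, 94(2), 2010.

\bibitem{GG} Z. Goldfeld and K. Greenewald. Gaussian-smoothed optimal transport: Metric structure and statistical efficiency. In \emph{AISTATS}, 2020.

\bibitem{GGNP} Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory}, 66(7), 2020.

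\bibitem{Node2vec} Y. Hiraoka, Y. Imoto, K. Meehan, T. Lacombe, and T. Yachimura. Topological Node2vec: Enhanced graph embedding via persistent homology. arXiv:2309.08241, 2023.

\bibitem{Lacombe} T. Lacombe. An homogeneous unbalanced regularized optimal transport model with applications to optimal transport with boundary. arXiv:2201.02082, 2022.

\bibitem{LCO} T. Lacombe, M. Cuturi, and S. Oudot. Large scale computation of means and clusters for persistence diagrams using optimal transport. In \emph{NeurIPS}, 2018.

\bibitem{Lavenant} H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.

\bibitem{Leonard} C. L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 34(4), 2014.

\bibitem{LMS} M. Liero, A. Mielke, and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211, 2018.

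\bibitem{Muzellec} B. Muzellec, R. Nock, G. Patrini, and F. Nielsen. Tsallis regularized optimal transport and ecological inference. In \emph{AAAI}, 2017.

\bibitem{Partha} K. R. Parthasarathy. \emph{An Introduction to Quantum Stochastic Calculus}. Birkh\"auser, 1992.

\bibitem{Sejourne} T. S\'ejourn\'e, J. Feydy, F.-X. Vialard, A. Trouv\'e, and G. Peyr\'e. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.

\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6(3), 1996.

\end{thebibliography}

\appendix

\section{Delayed proofs}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $m_\alpha$ be the restriction of $\alpha(\mathrm{d}x)P_x$ to $\Omega\times Z$, which is a finite measure.
A kernel $Q$ of finite cost is described by its density $\xi$ with respect to $P_x$ on $Z$. With $q=e^{-r^2/\epsilon}$, its cost divided by $\epsilon$ is
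\[
I_\alpha(\xi)=\int\varphi(\xi)\dd m_\alpha+\int q\,\varphi\left(\frac{1-\int_Z\xi(x,\cdot)p_x}{q}\right)\dd\alpha(x),
\]
where $\varphi=+\infty$ on negative numbers.
In the balanced setting of Proposition~\ref{prop:gaussian}, the second term is replaced by the constraint $\int\xi(x,\cdot)\dd P_x=1$.

The functional $I_\alpha$ is convex on $L^1(m_\alpha)$. It is lower semi-continuous by Fatou's lemma, hence weakly lower semi-continuous.
As $\varphi$ is superlinear, its sublevel sets are weakly compact by the Dunford--Pettis theorem.
For $\zeta\in L^1(Z)$, define
\[
V(\zeta)=\inf\left\{I_\alpha(\xi)+I_\beta(\xi'):\ \int\xi(x,\cdot)p_x\dd\alpha(x)-\int\xi'(y,\cdot)p_y\dd\beta(y)=\zeta\right\}.
\]
The constraint is given by a bounded linear map. The infimum is therefore attained when it is finite, and $V$ is convex with weakly compact sublevel sets.
The value $V(0)=\PFG_\epsilon(\alpha,\beta)/\epsilon$ is finite, since $Q=Q'=\delta_\dagger$ is admissible. In the balanced setting, one takes instead $Q_x=Q'_y=g_\epsilon$.

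For $\psi\in L^\infty(Z)$, extended by $\psi(\dagger)=0$, inequality \eqref{eq:gibbs} and its equality case give the Legendre transform
\[
V^*(\psi)=\int\log P_xe^\psi\dd\alpha+\int\log P_ye^{-\psi}\dd\beta .
\]
By the Fenchel--Moreau theorem, $V(0)=\sup_\psi-V^*(\psi)$. This is \eqref{eq:dual} with $h=e^\psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sinkhorn}]
Let $q$ be the minimum of $e^{-r^2/\epsilon}$ over the two supports.
Let $\kappa$ be the largest of the numbers $q^{-1/2}\int_Zp_x\sqrt{p_\beta/p_\alpha}$ and $q^{-1/2}\int_Zp_y\sqrt{p_\alpha/p_\beta}$, where $x$ and $y$ range over the atoms of $\alpha$ and $\beta$.
It is finite, because $p_x\le p_\alpha/\alpha(\{x\})$ and $p_y\le p_\beta/\beta(\{y\})$.

Set $K=(1+\kappa)^2$. If all the entries of $(u,v)$ lie in $[q,K]$, then those of the next iterate lie in $[q,1+\kappa\sqrt K]\subset[q,K]$.
Suppose that the logarithms of two pairs in this box differ by at most $\delta$ in the supremum norm. The ratio of the corresponding functions $h$ then lies in $[e^{-\delta},e^\delta]$.
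Because of the constant terms in \eqref{eq:sinkhorn}, the ratios between the entries of the next iterates are at most $1+(1-q/K)(e^\delta-1)$.
Subdividing a segment of the box in logarithmic coordinates, we see that the iteration is a contraction of ratio $1-q/K$ in these coordinates.
It thus converges geometrically to a fixed point $(u,v)$. Let $h$ be the associated function, with $h(\dagger)=1$.

The kernels $Q_x=hP_x/u(x)$ and $Q'_y=P_y/(hv(y))$ are Markov kernels. By the definition of $h$, they have the same mixture $\nu$ on $Z$.
For some constant $C$, we have $\nu\le C(p_\alpha+p_\beta)$ and $|\log h(k,z)|\le C(1+k+\|z\|)$, so $\log h$ is $\nu$-integrable.
The terms $\pm\int\log h\dd\nu$ cancel in \eqref{eq:primal}, and the cost of $(Q,Q')$ is $-\epsilon\int\log u\dd\alpha-\epsilon\int\log v\dd\beta$.
Truncating $h$ to $[1/n,n]$ in \eqref{eq:dual} gives the matching lower bound, by dominated convergence.
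\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:topology}]
Taking $\gamma=0$ in \eqref{eq:triangle} gives, for every $\epsilon'>0$,
\[
\Pers(\alpha)\le\left(1+\frac{\epsilon'}\epsilon\right)\PFG_\epsilon(\alpha,\beta)+\left(1+\frac\epsilon{\epsilon'}\right)\Pers(\beta).
\]
Optimizing in $\epsilon'$ and exchanging $\alpha$ and $\beta$ proves \eqref{eq:pers}.

One implication follows from $\PFG_\epsilon\le\FG$. Conversely, assume that $\PFG_\epsilon(\alpha_n,\alpha)\to0$.
Then $\Pers(\alpha_n)\to\Pers(\alpha)$ by \eqref{eq:pers}, and $\sqrt{p_{\alpha_n}}\to\sqrt{p_\alpha}$ in $L^2(Z)$ by Proposition~\ref{prop:basic}.
Any weak-$*$ limit point of the bounded sequence $(r^2\alpha_n)$ in $C_0(\overline\Omega)^*$ therefore agrees with $r^2\alpha$ on the separating family \eqref{eq:separating}.
Hence $\alpha_n\to\alpha$ vaguely in $\Omega$.

We conclude as in \citep{FG,DL}.
Given $\delta>0$, choose $\chi\in C_c(\Omega)$ with $0\le\chi\le1$ and $\Pers((1-\chi)\alpha)<\delta$. Then $\Pers((1-\chi)\alpha_n)<\delta$ for large $n$.
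The measures $\chi\alpha_n$ converge weakly to $\chi\alpha$ on a compact set. Discarding the excess mass and transporting the rest shows that $\FG(\chi\alpha_n,\chi\alpha)\to0$.
Using the same partial plans for $(\alpha_n,\alpha)$ gives $\limsup_n\FG(\alpha_n,\alpha)\le2\delta$.
\end{proof}

\end{document}
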